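# An ETH-tight lower bound for cutting stock with ⌈LP⌉ + 1 bins under the modified integer round-up property assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Jansen and Solis-Oba pack a cutting stock instance with $d$ object types and linear programming value $LP\le d$ into $\lceil LP\rceil+1$ bins in time $d^{O(d)}$, provided that such a packing exists. We show that this is optimal under the Exponential Time Hypothesis (ETH). More generally, for instances with $LP\le K$ the best possible time under the ETH is $(1+K^2/d)^{\Theta(d)}$, up to polynomial factors. This holds for every regularly growing $K=K(d)$ between $\sqrt d$ and $2^{2^{\alpha d}}$, where $\alpha>0$ is a constant. The $d^{\Omega(d)}$ bound also applies to $OPT+1$ algorithms that keep the integer part of a given optimal basic solution.

## 1 Introduction

An instance of the *cutting stock problem* lists $d$ object types, each with a rational length in $(0,1]$ and a multiplicity written in binary. The objects must be placed in bins of unit capacity, and $OPT$ denotes the least number of bins that suffices.

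In 1961 Gilmore and Gomory [3] gave a linear programming relaxation of the problem, whose value we call $LP$. An instance has the *modified integer round-up property* (MIRUP) if $OPT\le\lceil LP\rceil+1$. Scheithauer and Terno [16] conjectured in 1995 that every instance has it.

In 2010 Jansen and Solis-Oba [11] turned the conjecture into an $OPT+1$ algorithm. They round down an optimal basic solution $x^*$, which leaves a *residual instance* with $LP<d$, and they pack this instance in $\lceil LP\rceil+1$ bins. Its large objects are placed by dynamic programming in time $d^{O(d)}$, and those shorter than $1/(2\lceil LP\rceil)$ are added greedily. In 2026 OpenAI [15] disproved the conjecture, and Doron-Arad [2] obtained unbounded gaps with three objects per bin. The algorithm of [11] remains correct whenever the residual instance has the MIRUP.

Exact solutions can be found in polynomial time for fixed $d$ [4], and even in time $2^{2^{O(d)}}$ times a fixed polynomial [9, 13]. Jansen, Ohnesorge and Pirotton [7] proved a matching lower bound under the ETH, but their reduction requires every bin to be exactly full. With a constant number of extra bins the problem is still NP-hard [2, 15]. Those reductions use a bounded number of objects per bin, and such instances are solvable in time $2^{O(d)}$ when $LP\le d$. So neither line of work decides whether the time $d^{O(d)}$ is needed.

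In this note we determine, under the ETH, the time needed to find a packing in $\lceil LP\rceil+1$ bins when one exists. For $LP\le K$, with $K=K(d)$ growing regularly between $\sqrt d$ and $2^{2^{\alpha d}}$, it is $(1+K^2/d)^{\Theta(d)}$. The upper bound is attained by the dynamic program of [11]. Omitting polynomial factors, three special cases are the following.

- For $LP\le d$, and even for $LP\le\lceil d^{2/3}\rceil$, time $d^{o(d)}$ is impossible.
- Time $2^{o(LP^2)}$ is impossible. In contrast, a packing in $OPT+1$ bins can be found in time $2^{O(OPT\log^2OPT)}$ [6].
- Without a bound on $LP$, time $2^{2^{o(d)}}$ is impossible.

These lower bounds also hold for deciding whether an instance has the MIRUP, and for any constant number of extra bins. We further show that extending a given $\lfloor x^*\rfloor$ to a packing in $OPT+1$ bins needs time $d^{\Omega(d)}$ under the ETH, even if the residual instance has the MIRUP.

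Two more results are unconditional. The threshold for small objects in [11] cannot be raised to $(1+\varepsilon)/LP$. Also, an instance with the MIRUP may need $2^{\Omega(d)}$ different configurations to fit in $\lceil LP\rceil+1$ bins, although $O(d)$ configurations always suffice for $OPT+1$ bins [8].

Throughout, the MIRUP is promised for the given instance or its residual, and not for all demand vectors with the same lengths. We prove no lower bound for $OPT+1$ algorithms that are free to ignore $x^*$.

## 2 The Reduction

Let $I$ have $n_j$ objects of length $s_j$, for $j=1,\dots,d$. A *configuration* is a vector $P\in\mathbb Z_{\ge0}^d$ with $\sum_jP_js_j\le1$, and

$$LP(I)=\min\Big\{\sum_Px_P\;:\;\sum_PP_jx_P\ge n_j\ \text{ for all } j,\quad x\ge0\Big\}.$$

We write $\mathrm{vol}(I)$ for the total length of $I$ and $|I|$ for its encoding length. Logarithms have base 2. We fix the number $c\ge1$ of extra bins, and all constants may depend on it. We call $I$ *roundable* if $OPT(I)\le\lceil LP(I)\rceil+c$. For $c=1$ this is the MIRUP.

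If $LP(I)\le B$, there is a solution of value exactly $B$ that meets all demands with equality. We call it a *fractional packing* in $B$ bins. One object of type $j$ can be shortened or deleted in a fractional packing: take a $1/n_j$ share of each $x_P$, and shorten or delete all objects of type $j$ in that share.

Let $\omega(I)$ count $1$ for each object longer than $3/4$ and $1/3$ for each other object longer than $1/4$. Every configuration counts at most $1$, so $\omega(I)\le LP(I)$.

We use two known results.

**(A)** ([15] and [2, Theorems 1.2 and 1.3].) For every $g$ there are an integer $B$ and an instance of $3B$ objects, with rational lengths in $(1/4,1/2)$, such that $LP=B$ and $OPT>B+g$. The linear program in [2] uses sets of objects as columns. Its value is at least ours, and ours is at least $\omega=B$, so the two agree here.

**(B)** ([5].) Under the ETH there is $\delta>0$ such that 3-SAT with $m$ clauses cannot be solved in time $O(2^{\delta m})$.

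A hard instance with few types needs many short objects per bin. The difficulty is that the extra bins supply $c$ units of free space into which these objects could move. We therefore first build instances in which every packing scatters this space into portions too small to use. Then we attach a hard problem to them.

### 2.1 Using Up the Extra Bins

Let $J$ be an instance with a distinguished length $\rho$. Objects of this length are called *grains*; there may be none. Let $J^+$ be $J$ with one more grain. For positive integers $B,\tau,D$, we call $J$ a *host* with parameters $(B,\rho,\tau,D)$ if the following hold.

- **(H1)** The number $\rho$ and all lengths are multiples of $1/D$. Moreover $\tau\rho\le1/4$, and every object that is not a grain is longer than $\tau\rho$.
- **(H2)** $\omega(J)=B$ and $LP(J^+)\le B$.
- **(H3)** $OPT(J)\le B+c<OPT(J^+)$.

We call $\tau$ the *reach* of the host.

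**Lemma 2.1** *There is a host with $\rho=1/20$ and reach $5$ whose other objects have lengths in $(1/4,1/3)$.*

**Proof:** Let $G$ be the instance from (A) with $g=120c$. Replace each length $a$ by $(6+a)/20\in(1/4,1/3)$. Any three of the new objects fit in a bin. They fit together with one grain exactly when their old lengths sum to at most $1$, and they never fit together with two grains.

Every configuration in a fractional packing of $G$ in $B$ bins has three objects. Hence the new objects and $B$ grains have a fractional packing in $B$ bins.

Suppose that the new objects and $B$ grains fit in $B+c$ bins. At most $3c$ bins have fewer than three new objects, and these bins hold at most $60c$ grains. So some $y\ge B-60c$ bins hold three new objects and one grain. Then $OPT(G)\le y+3(B-y)\le B+120c$, a contradiction.

Thus the largest number $m$ of grains that fit with the new objects in $B+c$ bins satisfies $0\le m<B$. The new objects and $m$ grains form a host. □

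This host depends only on $c$, so it can be built into the reduction.

A *slot system* $H$ has $k$ *boxes*, where box $i$ has $t_i\ge1$ slots and an integer capacity $b_i\ge0$. It also has $\sum_it_i$ *items* with nonnegative integer weights. A *filling* of box $i$ is a multiset of $t_i$ item weights with sum at most $b_i$. A *solution* gives each box a filling so that exactly the given items are used. A *fractional solution* gives each box a random filling so that this holds in expectation. The number of *kinds* of $H$ is the number of distinct weights plus the number of distinct pairs $(t_i,b_i)$.

Let $J$ be a host with reach $\tau\ge\max_it_i$. Put $\zeta=1/(4D^2)$, so that $\zeta\le\rho/4$. Choose a rational $\gamma>0$ with $\gamma W<\zeta$, where $W$ is the largest weight or capacity in $H$. The instance $J[H]$ consists of $J$ and

- a *piece* of length $\rho-\zeta+\gamma a$ for each item of weight $a$;
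- a *blocker* of length $1-r_i$ for each box $i$, where $r_i=t_i(\rho-\zeta)+\gamma b_i$.

Each kind adds at most one object type. Pieces have lengths in $[\rho-\zeta,\rho)$, and $r_i<t_i\rho\le\tau\rho\le1/4$. In particular, $\omega(J[H])=B+k$.

**Lemma 2.2** *The instance $J[H]$ fits in $B+k+c$ bins if and only if $H$ has a solution. In every such packing, blocker $i$ shares its bin with $t_i$ pieces and nothing else, and these pieces form a solution of $H$. If $H$ has a fractional solution, then $LP(J[H])=B+k$.*

**Proof:** A group of $t_i$ pieces fits with blocker $i$ exactly when their weights sum to at most $b_i$. So a solution of $H$ gives a packing by (H3). Likewise, a fractional solution gives $LP(J[H])\le B+k=\omega(J[H])$ by (H2).

Now consider any packing in $B+k+c$ bins. Call grains and pieces *short*, and let $m$ be the number of grains. The blockers lie in different bins, and by (H1) only short objects fit with them. Since

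$$r_i<t_i(\rho-\zeta)+\zeta\le(t_i+1)(\rho-\zeta),$$

blocker $i$ is packed with at most $t_i$ short objects. If there are exactly $t_i$, none of them is a grain.

In the other $B+c$ bins, increase the length of every short object to $\rho$. A bin holds at most $2D$ short objects, so its load grows by at most $2D\zeta<1/D$. The new load is a multiple of $1/D$ and is less than $1+1/D$, so it is at most $1$. These bins contain all objects of $J$ that are not grains. By (H3) they therefore contain at most $m$ short objects.

There are $m+\sum_it_i$ short objects in total. Hence every blocker $i$ is packed with exactly $t_i$ of them, and all of these are pieces. □

### 2.2 Shortening the Grains

To increase the reach we use a slot system in which removing one item changes the contents of very many boxes. The idea of amplifying a unit change geometrically also underlies the sensitivity examples of Berndt, Jansen and Lassota [1].

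Let $t\ge2$, $h\ge1$ and $T=t^h$. For each *level* $\ell=0,\dots,h$, the *cascade* has $t^{h-\ell}$ *light* items of weight $2T\ell$ and equally many *heavy* items of weight $2T\ell+t^\ell$. Its boxes are

- $T$ *leaves*, each with one slot and capacity $T$;
- for $\ell=1,\dots,h$, a set of $t^{h-\ell}$ boxes of level $\ell$, each with $t+1$ slots and capacity $2T\ell+2Tt(\ell-1)+t^\ell$;
- one *root*, with one slot and capacity $2Th$.

Consider the following two assignments. Both fill every box of level $\ell\ge1$ exactly to its capacity.

| | leaf | box of level $\ell$ | root |
|---|---|---|---|
| first | heavy item of level $0$ | one heavy item of level $\ell$, and $t$ light items of level $\ell-1$ | light item of level $h$ |
| second | light item of level $0$ | one light item of level $\ell$, and $t$ heavy items of level $\ell-1$ | empty |

The first assignment is a solution, and each leaf has unused capacity $T-1$ in it. The second omits only the heavy item of level $h$, and each leaf has unused capacity $T$ in it.

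**Lemma 2.3** *The first assignment is the only solution of the cascade.*

**Proof:** The leaves can only take items of level $0$, and they use half of them. Suppose that the leaves and the boxes of levels below $\ell$ use all items of levels below $\ell-1$, half of those of level $\ell-1$, and no others.

A box of level $\ell$ then holds $t+1$ items of level at least $\ell-1$. As $t^\ell<2T$, their levels sum to at most $(t+1)(\ell-1)+1$. So at least $t$ of them have level $\ell-1$. Only $t\cdot t^{h-\ell}$ such items remain. Hence each of these boxes has exactly $t$ of them, and its last item has level $\ell$. By induction this holds for all $\ell$, and the root holds an item of level $h$.

The item in the root must be light. So the box of level $h$ takes the heavy item, and its other $t$ items must be light. This uses all light items of level $h-1$. Continuing downwards gives the first assignment. □

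**Lemma 2.4** *Let $J$ be a host with parameters $(B,\rho,\tau,D)$. Let $2\le t<\tau$ and $T=t^h$, and let $Q$ be a multiple of $4D^2$ with*

$$8D^2(t+1)h<Q<\frac{T}{c+\rho}.\tag{1}$$

*Then we can construct in polynomial time a host with at most $3h+5$ additional types and parameters $(B',\,1/Q,\,\rho Q/2,\,QT)$, where $B'=B+1+\sum_{j=0}^ht^j\le B+2T$.*

**Proof:** Let $H$ be the cascade. It has $B'-B$ boxes and at most $3h+4$ kinds. Its weights and capacities are at most $2(t+1)hT$, so by (1) we may form $J[H]$ with $\gamma=1/(QT)$. Let $J'$ consist of $J[H]$ and

$$m'=Q\,(B+c-\mathrm{vol}(J))$$

new grains of length $1/Q$. All lengths are multiples of $1/(QT)$, and all objects of $J[H]$ are longer than $\rho/2$. This gives (H1).

By Lemmas 2.2 and 2.3, $J[H]$ fits in $B'+c$ bins, and every such packing follows the first assignment. The free space next to a blocker of $H$ is then $0$ or $\gamma(T-1)<1/Q$, so no new grain fits there. The other $B+c$ bins contain exactly $J$. Their free spaces are multiples of $1/Q$ and sum to $m'/Q$. So $m'$ new grains can be added, but $m'+1$ cannot. This gives (H3).

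For (H2), we have $\omega(J')=B'$. Take a fractional packing of $J^+$ in $B$ bins and fill every configuration completely with new grains. This places

$$Q(B-\mathrm{vol}(J)-\rho)=m'-Q(c+\rho)$$

of them. Shorten the additional old grain to the piece for the heavy item of level $h$. Pack the remaining pieces with the blockers as in the second assignment. Each of the $T$ leaves now has free space $\gamma T=1/Q$ and takes one new grain. As $T>Q(c+\rho)$ and both numbers are integers, at least $m'+1$ new grains have been placed in $B'$ bins. □

**Lemma 2.5** *For every integer $\sigma\ge4$ we can construct, in time polynomial in $\log\sigma$,*

*(a) a host of reach at least $\sigma$ with $O(\log\sigma)$ types and $B=O(\sigma)$;*

*(b) a host of reach at least $\sigma$ with $O(\log\log\sigma)$ types and $B=\sigma^{O(1)}$.*

**Proof:** (a) Let $D_0\ge20$ be the parameter $D$ of the host from Lemma 2.1. Apply Lemma 2.4 to this host with $t=2$, $Q=4D_0^2\max\{\sigma,\sigma_0\}$, and the least $h$ with $2^h\ge(c+1)Q$. As $h=O(\log Q)$, condition (1) holds if the constant $\sigma_0$ is large enough. The new host has reach $Q/40\ge\sigma$, and it has $B=O(Q)$ and $D\le2(c+1)Q^2$.

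(b) Call a host *$Q$-good* if $\rho=1/Q$, $\tau>\lceil\sqrt Q\rceil$, $D\le Q^3$ and $B\le Q^2$. The construction in (a) gives a $Q_0$-good host for a constant $Q_0$ as large as we wish.

Given a $Q$-good host with $Q\ge Q_0$, put $t=\lceil\sqrt Q\rceil$ and $Q'=4D^2Q$. Take the least $h$ with $T=t^h\ge(c+1)Q'$. Since $Q\le D\le Q^3$, we have $4Q^3\le Q'\le4Q^7$. Hence $h\le16$ and $8D^2(t+1)h<Q'$, so Lemma 2.4 applies with $Q'$.

Moreover, $T<t(c+1)Q'\le Q'^2/4$, and the new reach is $Q'/(2Q)\ge\sqrt{QQ'}$. So the new host is $Q'$-good, and it has at most $53$ additional types. We repeat this step until $Q\ge\sigma^2$. This takes $O(\log\log\sigma)$ steps and ends with $Q\le\max\{Q_0,4\sigma^{14}\}$. □

### 2.3 Encoding Exact Cover

A *block system* has an integer matrix $A$ with $p$ nonzero columns, a set $O$ of *output* coordinates, a target $g\in\mathbb Z^O$, and $k$ *blocks*. Block $i$ is given by a nonzero vector $u^i\in\mathbb Z^p_{\ge0}$ and an integer vector $h^i$, and it defines

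$$X_i=\{x\in\mathbb Z^p: Ax=h^i,\ 0\le x\le u^i\}.$$

A *solution* chooses points $x^i\in X_i$ whose outputs sum to $g$. A *fractional solution* chooses random points for which this holds in expectation.

The next proof pairs each vector with its complement, as in [14]. It then aggregates the equations and bounds into a single equation, as in [10].

**Lemma 2.6** *From a block system with a fractional solution we can construct, in polynomial time, a slot system with a fractional solution. It is solvable if and only if the block system is. It has $2k$ boxes, each with at most $\max_i\|u^i\|_1$ slots. It has at most $4p+2k'$ kinds, where $k'$ is the number of distinct blocks.*

**Proof:** We first arrange that the sums of all coordinates are prescribed. Duplicate the output columns of $A$. For $x\in\mathbb Z^p$, let $x'$ be $x$ extended by zeros, and let $x''$ be obtained from $x'$ by moving the outputs to the duplicate coordinates. Replace each block $(u,h)$ by a *primary* block $(u',h)$ and a *mirror* block $(u'',Au-h)$.

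Let $\bar u=\sum_iu^i$. Prescribe the sum $\bar u_j$ for $j\notin O$, the sum $g_j$ for $j\in O$, and the sum $\bar u_j-g_j$ for the duplicate of $j\in O$. An integral or fractional solution $(x^i)$ of the old system gives one of the new system, namely $(x^i)'$ and $(u^i-x^i)''$. Conversely, mirror blocks vanish on $O$, so the primary blocks of a new solution solve the old system.

From now on $A,u^i,h^i,g$ refer to the new system. Let $A_j$ be column $j$ of $A$, and let $\mathbf 1_j$ be the $j$-th unit vector. For each $j$ create $g_j$ items with *label* $(A_j,\mathbf 1_j)$ and $\sum_iu^i_j-g_j$ items with label $(0,\mathbf 1_j)$. Box $i$ has $t_i=\|u^i\|_1$ slots and label $(h^i,u^i)$.

A multiset of item labels sums to the label of box $i$ exactly when, for some $x\in X_i$, it contains the two labels of each column $j$ with multiplicities $x_j$ and $u^i_j-x_j$. Since a fractional solution exists, the numbers of items are nonnegative, and the item labels and the box labels have the same total.

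Let $\Delta$ be the largest absolute value of an entry of a label. Put $M=(1+\max_it_i)\Delta+1$ and $\varphi(z)=\sum_\nu z_\nu M^\nu$. If $z$ is integral, $\|z\|_\infty<M$ and $\varphi(z)=0$, then $z=0$. Let $Z$ be the largest value of $|\varphi|$ on a label. Give an item with label $z$ the weight $Z+\varphi(z)$, and give box $i$ the capacity $t_iZ+\varphi(h^i,u^i)$.

Distinct item labels get distinct weights. Moreover, $t_i$ items fill box $i$ exactly if and only if their labels sum to its label. So integral and fractional solutions carry over to the slot system. Conversely, the total weight equals the total capacity. Hence a solution of the slot system fills every box exactly, and its fillings determine a solution $(x^i)$. □

A *cover instance* is a nonempty family of nonempty subsets of a set $E$, in which each set has at most $4$ elements and each element lies in at most $8$ sets. It comes with numbers $f_S\in[0,1]$ such that $\sum_{S\ni e}f_S=1$ for all $e\in E$. We take $f$ to be a basic solution of these equations, so it has polynomial encoding length. The *size* $N$ is the number of sets plus $|E|$. The question is whether there is an *exact cover*, that is, a subfamily that partitions $E$.

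**Lemma 2.7** *Under the ETH there is $\eta>0$ such that this question cannot be decided in time $2^{\eta N}N^{O(1)}$.*

**Proof:** Take a 3-SAT formula with $m$ clauses. Create an element for each clause, and a *link* element for each pair of consecutive clauses among those containing a given variable. Create a set for each clause and each satisfying assignment of its variables. This set contains the element of the clause. It also contains the link to the next occurrence of each true variable and the link to the previous occurrence of each false variable, when these links exist.

An exact cover picks one assignment for each clause. A link is covered once exactly when its two clauses agree on its variable. So an exact cover exists if and only if the formula is satisfiable. The bounds $4$ and $8$ hold, and $N\le11m$. We find $f$ by linear programming; if it does not exist, the formula is unsatisfiable. Now apply (B). □

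We store the elements as digits of a few numbers, a device also used for integer programs with few constraints [12]. Suppose that $N\le dw$. Give the elements distinct pairs $(r(e),j(e))$, with a *register* $r(e)\in\{1,\dots,d\}$ and a *position* $j(e)\in\{0,\dots,w-1\}$. For $S\subseteq E$ define $v(S)\in\mathbb Z^{d+1}$ by

$$v_0(S)=|S|,\qquad v_r(S)=\sum_{e\in S,\ r(e)=r}2^{j(e)}.$$

A sequence of subsets covers each element exactly once if and only if their vectors sum to $v(E)$. Indeed, the binary expansion of $v_r(E)$ is its unique representation as a sum of powers of two with the fewest terms. Coordinate $0$ forces every register to use this least number of terms.

We give two block systems with target $v(E)$. The first keeps the number of bins small by handling many sets in each block. Put

$$\Phi(d,K)=d\log(1+K^2/d).$$

**Lemma 2.8** *Let $\sqrt d\le K\le d$ and $N\le\Phi(d,K)/3$. In time polynomial in $d$ we can construct a block system, with a fractional solution, that is solvable if and only if an exact cover exists. It has $p=O(d)$, $k=O(K)$ and $\|u^i\|_1=O(K)$.*

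**Proof:** Put $\lambda=K^2/d$, $w=1+\lfloor\frac12\log\lambda\rfloor$ and $q=\lceil dw/K\rceil$. Then $\log(1+\lambda)\le3w$, so $N\le dw$. Also $w\le K\le d$, so $q\le d$ and $q\le2dw/K$.

Split the registers into $q$ groups of at most $2d/q$ registers each. A group holds at most $2dw/q\le2K$ elements. So each set meets a common group with at most $4\cdot2K\cdot8=64K$ sets, itself included. Greedy colouring splits the family into at most $64K$ *batches*, such that no two sets of a batch meet the same group. A batch has at most $q$ sets.

The variables are the outputs $o_0,\dots,o_d$ and the variables $\beta_\ell$, $y_\ell$, $z_{\ell Gj}$, for $1\le\ell\le q$, each group $G$ and each position $j$. The equations are

$$4\beta_\ell=y_\ell+\sum_{G,j}z_{\ell Gj}\ \ \text{for all }\ell,\qquad \sum_{r\in G}o_r=\sum_{\ell,j}2^jz_{\ell Gj}\ \ \text{for all }G,\qquad o_0=\sum_{\ell,G,j}z_{\ell Gj}.$$

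A batch $S_1,\dots,S_n$ gives the block with upper bounds $o\le\sum_\ell v(S_\ell)$ and, for $\ell\le n$,

$$\beta_\ell\le1,\qquad y_\ell\le4-|S_\ell|,\qquad z_{\ell Gj}\le|\{e\in S_\ell:r(e)\in G,\ j(e)=j\}|.$$

For $\ell>n$ these three bounds are $0$.

For $\ell\le n$, the bounds on $y_\ell$ and the $z_{\ell Gj}$ sum to $4$. So the first equation makes each of these variables equal to $\beta_\ell$ times its bound. If $S_\ell$ meets $G$, it is the only set of the batch to do so, and the second equation forces $o_r=\beta_\ell v_r(S_\ell)$ for all $r\in G$. Hence the points of the block correspond to the vectors $\beta\in\{0,1\}^n$, and their outputs are $\sum_\ell\beta_\ell v(S_\ell)$. This proves the equivalence.

For a fractional solution, draw $\theta$ uniformly from $[0,1]$ and select the sets with $f_S>\theta$. Finally,

$$p=O(d+q^2w)=O(d+dw^3/\lambda)=O(d),\qquad \|u^i\|_1=O(q2^w)=O(Kw/\sqrt\lambda)=O(K).$$

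□

The second block system stores the whole family in the coefficients of $A$. Steps 2 and 3 of its proof use devices from [7, 10].

**Lemma 2.9** *Let $d\ge2$, $\log d\le w\le2^d$ and $N\le dw$. In time polynomial in $d+w$ we can construct a block system, with a fractional solution, that is solvable if and only if an exact cover exists. It has one block per set, all blocks are identical, $p=O(d)$, and all upper bounds are at most $2^{O(w)}$. The possible outputs of a block are $0$ and the vectors $v(S)$ of the sets in the family.*

**Proof:** Encode a set by four entries, each consisting of a flag bit, a register and a position. Unused entries have flag $0$. A code has

$$F=4(1+\lceil\log d\rceil+\lceil\log w\rceil)=O(\min\{d,w\})$$

bits. Let $n\ge1$ be the least power of two with $nF\ge w$. A *word* consists of $n$ codes, so it is an integer below $U=2^{nF}=2^{O(w)}$. A $d\times F$ table $(Z_{ab})$ of words holds at least $dw\ge N$ codes. We store all sets of the family in it. The remaining places, of which there is at least one, receive a code of the empty set.

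For a bit $\beta$ and $0\le x\le U$, the product $y=\beta x$ is enforced by

$$y+y_1=x,\qquad y+y_2=U\beta,\qquad y_1+y_3=U(1-\beta),\qquad 0\le y,y_1,y_2,y_3\le U.$$

So a product costs four variables. The block performs the following steps.

1. It chooses bits $\mu_1,\dots,\mu_d$ with sum $1$ and bits $\pi_1,\dots,\pi_F$ with sum $1$. It computes $x_b=\sum_aZ_{ab}\mu_a$ and $x=\sum_b\pi_bx_b$. Thus $x$ is an arbitrary word of the table.
2. While the current string $x$ has $2b>F$ bits, it writes $x=2^bx'+x''$ with $0\le x',x''<2^b$. It chooses a bit $\beta$ and continues with $\beta x'+x''-\beta x''$. After $\log n$ rounds it holds an arbitrary code of the table, which it expands into $F$ bit variables.
3. For each entry, with position $j=\sum_ij_i2^i$, it lets $Y_0$ be the flag and computes $Y_{i+1}=Y_i+(2^{2^i}-1)j_iY_i$. The last value $Y$ is $2^j$ times the flag.
4. For each entry it takes bits $\chi_1,\dots,\chi_d$ with sum $1$ such that $\sum_rr\chi_r$ is the register of the entry. The output $o_r$ is the sum of $\chi_rY$ over the four entries, and $o_0$ is the sum of the flags.

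This uses $O(d+F+\log w)=O(d)$ variables, all bounded by $U$, and the possible outputs are as stated. For a fractional solution, the block of $S$ outputs $v(S)$ with probability $f_S$ and $0$ otherwise. □

### 2.4 The Complete Reduction

Combining Lemmas 2.9, 2.6, 2.5(b) and 2.2 gives an instance with $O(d+\log w)=O(d)$ types. Its $LP$ value is at most $2^{C_1w}$, for a constant $C_1\ge1$. With this constant, the reduction is as follows.

**Algorithm** REDUCTION

**Input:** A cover instance, and integers $d\ge2$ and $K$ with $\sqrt d\le K\le2^{2^d}$.

1. If $K<d^{2C_1}$, build the block system of Lemma 2.8 with $\min\{K,d\}$ in place of $K$. Otherwise build that of Lemma 2.9 with $w=\lfloor(\log K)/C_1\rfloor$.
2. Convert it into a slot system $H$ by Lemma 2.6.
3. Build a host $J$ whose reach is at least the largest number of slots in a box. Use Lemma 2.5(a) in the first case and Lemma 2.5(b) in the second.
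4. Output $I=J[H]$.

**Lemma 2.10** *There is a constant $C\ge1$ such that, for $N\le\Phi(d,K)/C$, the algorithm runs in time polynomial in $d+\log K$. Its output has at most $Cd$ types, and $LP(I)=\omega(I)$ is an integer not exceeding $CK$. The instance $I$ is roundable if and only if an exact cover exists.*

**Proof:** Take $C\ge12C_1$. For $K\le d$, Lemma 2.8 applies. For $K>d$ we have $\Phi(d,K)\le2d\log K$. If $d<K<d^{2C_1}$, this is at most $4C_1\Phi(d,d)$, so Lemma 2.8 again applies. If $K\ge d^{2C_1}$, then $\log d\le(\log K)/(2C_1)\le w\le2^d$. In this case $\Phi(d,K)\le4C_1dw$, so Lemma 2.9 applies.

When Lemma 2.8 is used, $H$ has $O(d)$ kinds, and both its number of boxes and its number of slots per box are $O(\min\{K,d\})$. So $I$ has $O(d)$ types and $LP(I)=O(K)$. When Lemma 2.9 is used, $I$ has $O(d)$ types and $LP(I)\le2^{C_1w}\le K$. The remaining claims follow from Lemma 2.2. □

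Call a positive integer function $K(d)$ *regular* if it is computable in time polynomial in $d+\log K(d)$ and satisfies $\Phi(d+1,K(d+1))\le3\,\Phi(d,K(d))$ for all large $d$.

**Theorem 2.1** *Fix $c\ge1$ and assume the ETH. There is $\alpha>0$ such that the following holds for every regular $K=K(d)$ with $\sqrt d\le K\le2^{2^{\alpha d}}$ for all large $d$. Consider instances $I$ with at most $d$ types and $LP(I)\le K$.*

*(a) Every roundable instance can be packed in $\lceil LP(I)\rceil+c$ bins in time $(1+K^2/d)^{O(d)}|I|^{O(1)}$.*

*(b) No algorithm does this in time $(1+K^2/d)^{\alpha d}|I|^{O(1)}$, and no algorithm decides roundability in this time.*

**Proof:** Part (a) is the method of [11] and does not use the ETH. At most $2K^2$ objects have length at least $1/(2K)$. By the inequality of arithmetic and geometric means, they have at most $(1+2K^2/d)^d$ sub-multisets. Dynamic programming over these packs them optimally.

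Let $V=\lceil\mathrm{vol}(I)\rceil\le K$. Open bins until there are at least $V+1$, and add the other objects greedily, one type at a time. If an object were left over, the packed length would exceed $(V+1)(1-1/(2K))\ge V$, which is impossible. So at most $\max\{OPT(I),V+1\}\le\lceil LP(I)\rceil+c$ bins are used.

For (b), put $\alpha=\min\{1/(8C^2),\ \eta/(48C^3)\}$. Given a cover instance of sufficiently large size $N$, take the least $d$ with $\Phi(d,K(d))\ge8C^3N$. By regularity, $\Phi(d,K)\le24C^3N$. In particular, $d+\log K=O(N)$.

Let $d_0=\lfloor d/(4C^2)\rfloor$ and $K_0=\lfloor K/C\rfloor$. As $d$ is large, we have $d_0\ge d/(8C^2)$ and $K_0^2/d_0\ge K^2/d\ge1$. Hence

$$\sqrt{d_0}\le K_0\le2^{2^{d_0}}\qquad\text{and}\qquad\Phi(d_0,K_0)\ge\frac{\Phi(d,K)}{8C^2}\ge CN.$$

Lemma 2.10, applied with $d_0$ and $K_0$, gives an instance $I$ in time $N^{O(1)}$. It has at most $d$ types and the known value $LP(I)=\omega(I)\le K$. It is roundable exactly when an exact cover exists.

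A packing algorithm decides this: we stop it at its time bound and check whether it has produced a packing in $\omega(I)+c$ bins. Since $2^{\alpha\Phi(d,K)}\le2^{\eta N/2}$, either algorithm in (b) would contradict Lemma 2.7. □

The special cases in the introduction follow by taking $K=d$, $\lceil d^{2/3}\rceil$, $\lceil\sqrt d\,\rceil$ and $2^{2^{\lfloor\alpha d\rfloor}}$.

We next show that the hard instances occur as residual instances. A packing *extends* $\lfloor x^*\rfloor$ if it is obtained from the bins of $\lfloor x^*\rfloor$ by adding objects and opening new bins.

**Theorem 2.2** *Suppose that we are given an instance $I$ with $d$ types and an optimal basic solution $x^*$ whose residual instance has the MIRUP. Under the ETH, no algorithm extends $\lfloor x^*\rfloor$ to a packing of $I$ in $OPT(I)+1$ bins in time $d^{o(d)}$ times a polynomial in the input length.*

**Proof:** Apply Lemma 2.10 with $c=1$ and $K=d$ to a cover instance of size $N=\Theta(d\log d)$. We get an instance $I_0$ with $O(d)$ types and $LP(I_0)=\omega(I_0)=B=O(d)$. Our proofs give an explicit fractional packing of $I_0$ in $B$ bins. By Carathéodory's theorem we can reduce its support to $O(d)$ configurations in polynomial time.

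The instance $I_0$ consists of objects longer than $3/4$, objects with lengths in $(1/4,1/3)$, and some number $z$ of objects of length at most $1/20$. Choose $n\ge1$ so that $u=1/(5(n^2+n+1))$ is smaller than all its lengths. Define two configurations:

- $P_1$ has one object of length $4/5$ and $n+1$ objects of length $nu$;
- $P_2$ has one object of length $4/5$ and $n$ objects of length $(n+1)u$.

Both leave free space $u$, so no object of $I_0$ can be added to them. Let $I_1$ consist of $I_0$ and the contents of $n^2z$ copies of $P_1$ and $(n+1)z$ copies of $P_2$.

An object of length $4/5$ also fits with $n$ objects of length $nu$ and one of length $(n+1)u$. Using this configuration $n(n+1)z$ times places all new objects except for $z$ objects of length $4/5$. Each of these takes one of the $z$ short objects of $I_0$. The other objects of $I_0$ fit in $B$ bins, alone or in threes. Hence

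$$OPT(I_1)=LP(I_1)=\omega(I_1)=B+(n^2+n+1)z.$$

Now split each positive value $x_P$ in the fractional packing of $I_0$ into $\lfloor x_P\rfloor+1$ equal parts. This gives $O(d)$ configurations $R_i$, possibly repeated, with values $a_i/b_i<1$, where $a_i$ and $b_i$ are positive integers.

Let $D\ge2$ be a common denominator of the lengths in $I_1$, and multiply all lengths by $1-1/(2D)$. The set of configurations does not change, and each now leaves free space at least $1/(2D)$. For each $i$ add a new type with $a_i$ objects, and put $b_i$ objects of this type into $R_i$. Choose the new lengths $\varepsilon_i$ distinct and with $\sum_ib_i\varepsilon_i\le1/(2D)$. The new objects then affect neither $OPT$ nor $LP$. Call the resulting instance $I$. It has $O(d)$ types.

Let $x^*$ give the values $a_i/b_i$ to the $R_i$, the value $n^2z$ to $P_1$, and the value $(n+1)z$ to $P_2$. It meets all demands with equality and is optimal. It is basic, because $P_1$ and $P_2$ are linearly independent and each $R_i$ has a type of its own. Its residual instance is the scaled copy of $I_0$ together with the objects of lengths $\varepsilon_i$. This instance has $LP=B$ and the same optimum as $I_0$.

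If an exact cover exists, the residual instance has the MIRUP. If none exists, $I_0$ needs at least $B+2$ bins, so $\lfloor x^*\rfloor$ has no extension with $OPT(I)+1$ bins. Running the supposed algorithm with a time limit would thus decide the cover instance in time $2^{o(N)}$, contradicting Lemma 2.7. □

## 3 Two Unconditional Examples

Suppose that $LP(I)\le B$. An object of length at most $c/(B+c)$ can be added to any partial packing of $I$ in $B+c$ bins, since otherwise the packed length would exceed $B$. The next example shows that this threshold is asymptotically sharp, even if the other objects are packed in the best possible way.

**Theorem 3.1** *For all $c\ge1$ and $\varepsilon>0$ there are instances with arbitrarily large integer value $LP=B$ that do not fit in $B+c$ bins, but do fit after removing one object of length at most $(c+\varepsilon)/B$. All other lengths occurring in these instances exceed a positive constant that depends only on $c$ and $\varepsilon$.*

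**Proof:** Choose $t\ge3$ with $(c+1/t)\,t/(t-1)<c+\varepsilon$. Fix a host of reach greater than $t$; it has $\rho<1/t$. For large $h$, let $Q$ be the largest multiple of $4D^2$ below $t^h/(c+\rho)$. Then (1) holds, and Lemma 2.4 gives a host $J'$. Its grains have length $1/Q$, and its other objects are longer than $\rho/2$. As $h\to\infty$,

$$\frac{B'}{Q}\to(c+\rho)\frac{t}{t-1}<c+\varepsilon.$$

By (H2) and (H3), the instances $(J')^+$ have the required properties. □

**Theorem 3.2** *For every $c\ge1$ and $d\ge2$ there is a roundable instance with $O(d)$ types such that every packing in $\lceil LP\rceil+c$ bins uses at least $2^d$ different configurations.*

**Proof:** Let $w=2^d$, and take the cover instance consisting of $2^d$ disjoint singletons. Its size is $2^{d+1}\le dw$. Lemmas 2.9, 2.6, 2.5(b) and 2.2 turn it into a roundable instance with $O(d)$ types.

Every packing in $\lceil LP\rceil+c$ bins gives a solution of the block system, in which the $2^d$ blocks select different singletons. The output of a block is determined by the pieces in the bin of its primary box. So these $2^d$ bins have different configurations. □
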